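\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\epsilon}
\newcommand{\done}{\hfill$\blacksquare$}
\let\hat\widehat

\title{An Analysis of the Largest Possible Gain From\\ Active Learning With Feature Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Berkson feature noise, a learner who asks for the label of $w$ receives the label of $w+U$, where $U$ is random and unobserved. Active learning is known to save labels in this model for certain one-dimensional thresholds when $U$ is uniform. We determine the largest saving over \emph{all} learning problems, for every law of $U$ on the $d$-dimensional torus.

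With noisy labels, the number of passive labels needed to do whatever $n$ active labels can do is, up to constants, $nD(n^{-1/2})$. Here $D(\eps)$ is the least squared $L^2$ norm of a filter that reproduces the noise law to within $\eps$ in total variation. When $D$ grows at most polynomially, there are finite classification problems on which no non-adaptive design does better. For Gaussian noise the number is $n(\log n)^{d/2}$, so active learning cannot improve the exponent of any polynomial rate. For uniform noise on a polytope it is $n^{3/2}$ up to logarithms, in every dimension, and for uniform noise on a ball it is $n^{1+d/2}$. We also solve the problem without label noise, and prove that interaction can save exponentially many labels exactly when the noise law has a singular part. Finally, for uniform noise on an interval and $r\le n^{1/4}$ rounds of interaction, the cost is $(n/r)^{3/2}$ up to logarithms.
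\end{abstract}

\section{Introduction}

An active learner uses the labels it has seen to decide what to ask next. When the oracle labels exactly the point requested, this can be worth exponentially many labels, and the size of the gain is well understood for many classes \citep{CN08,HY15}. Often, however, the requested point is perturbed before it is labeled. A prescribed dose differs from the absorbed dose, and a sensor misses its intended position. This is described by the \emph{Berkson errors in variables model}
\begin{align*}
X&=W+U,\\
\Pr(Y=1\mid X,W)&=m(X),
\end{align*}
in which the learner sees $W$ and $Y$ but not $X$.

For passive estimation in this model see \citet{CRSC06} and \citet{DHQ06}, and for the related problem of locating a blurred change-point see \citet{GTZ06}. Active learning in the model was introduced by \citet{RPSW14}. They took $U$ uniform on $[-\sigma,\sigma]$ and $m$ locally antisymmetric about a threshold, and found that for large $\sigma$, $n$ active labels are as good as $n/\sigma$ passive ones. They concluded that active learning remains useful under feature noise, and conjectured similar behaviour for other symmetric noise laws. In the other direction, \citet{BM08} observed that adaptive sampling does not improve the rate for locating the jumps of a step function blurred by a bounded kernel. \citet{S22} studied pointwise regression when the feature is steered through a control variable.

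Each of these results concerns one estimation problem. We ask the question behind them: \emph{for a given law of feature noise, how much can active learning help on any problem at all?} We answer it up to constants for every noise law. To our knowledge, the answer was not known for any noise law with a density.

Comparisons of this type exist in other query models. Adaptivity gives at most a quadratic gain in testing dense graphs \citep{GT03}. It gives little or nothing for linear problems on symmetric convex classes with exact data \citep{N96}, or for global estimation of H\"older functions \citep{CWN05}. \citet{SH16} and \citet{Sh26} ask when one kind of active learner can stand in for another. None of these works involves feature noise.

\subsection{Setup}

\paragraph{Berkson Error Model.} To avoid boundary effects, the domain is the torus $\T^d=(\mathbb R/\mathbb Z)^d$. Let $K$ be the law of $-U$, an arbitrary known probability measure. Every query uses fresh noise, so a query at $w$ returns a label $Y\in\{0,1\}$ with mean
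\[
F(w)=\E\,m(w+U)=(m\star K)(w).
\]
Noise laws on $\mathbb R^d$ are reduced modulo one.

\paragraph{Function Class.} For $0\le b\le 1/4$, let $\M_b$ be the set of all Borel functions $m:\T^d\to[b,1-b]$. We impose no smoothness, margin or symmetry condition. Labels are noisy when $b>0$, and $\M_0$ contains every regression function.

\paragraph{Sampling Strategies.} A strategy collects labels and returns an output, and may be randomized. A \emph{passive} strategy receives labels at independent uniform points. An \emph{active} strategy chooses each query after seeing all earlier labels. An \emph{$r$-round} strategy submits $r$ batches of queries, each chosen after seeing the labels of the earlier batches. One-round strategies are called \emph{non-adaptive}.

\paragraph{Cost of Imitation.} A strategy $S'$ \emph{imitates} $S$ over a class $\M$ if, for every $m\in\M$, the laws of their outputs are within $1/10$ in total variation. Let $N^P(n)$ be the least $N$ such that every active strategy with $n$ labels is imitated by a passive strategy with $N$ labels. Define $N^{(r)}(n)$ in the same way with $r$-round strategies, whose design may depend on $S$. Then $N^{(r)}\le N^{(1)}\le N^P$.

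These quantities cover every subclass of $\M$ and every loss. Whatever accuracy an active learner reaches with probability $0.9$ from $n$ labels, a passive learner reaches with probability $0.8$ from $N^P(n)$ labels.

\paragraph{Notation.} We write $f\preceq g$ for $f\le Cg$ with a constant $C$, and $f\asymp g$ when $f\preceq g\preceq f$. For a signed measure, $\|\cdot\|_1$ is the total variation norm. An infimum over the empty set is $\infty$.

\section{Main Results and Comparisons}

Define the \emph{effective dimension} of the noise at resolution $\eps$ by
\[
D(\eps)=D_K(\eps)=\inf\big\{\|L\|_2^2:\ L\in L^2(\T^d),\ \|K-K\star L\|_1\le\eps\big\}.
\]
It is a soft count of the frequencies needed to reproduce $K$. It is nonincreasing in $\eps$, and it is at least $1/4$ for $\eps\le1/2$, because $|1-\int L|\le\eps$.

\begin{theorem}\label{main}
Let $\M=\M_b$ with $b>0$. There are constants $c,C>0$, depending only on $b$, such that the following hold for every $d$ and every $K$.
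\begin{enumerate}
\item For all $n\ge4C^2$,
\[
c\,n\,D_K(C/\sqrt n)\ \le\ N^P(n)\ \le\ C\,n\,D_K(c/\sqrt n).
\]
\item Suppose $D_K(\eps)\le\eps^{-A}$ for some $A$ and all small $\eps$. Then for all large $n$ the same bounds hold for $N^{(1)}(n)$. Moreover, there is a finite class of classifiers, with labels flipped independently with probability $1/4$, for which
\begin{itemize}
\item $n$ active labels identify the target with probability at least $0.9$;
\item every non-adaptive strategy with at most $c\,nD_K(C/\sqrt n)$ labels has, for some target, probability at least $0.4$ of disagreeing with it on more than $1/6$ of the domain.
\end{itemize}
\end{enumerate}
\end{theorem}

When $m$ can approach $0$ or $1$, labels can have small variance and the answer changes. Put $\phi(p)=\arcsin\sqrt p$ and $\Delta(p,q)=|\phi(p)-\phi(q)|$. With $F_i=m_i\star K$, define
\[
\Omega(\eps)=\inf\Big\{\int\Delta(F_0(w),F_1(w))^2\,dw:\ m_0,m_1\in\M,\ \Delta(F_0(0),F_1(0))\ge\eps\Big\}.
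\]

\begin{theorem}\label{modulus}
There are absolute constants $c,C>0$ such that, for every $K$, every $n$ and every convex translation-invariant class $\M\subseteq\M_0$,
\[
\frac{c}{\Omega(3/\sqrt n)}\ \le\ N^P(n)\ \le\ 1+\frac{C}{\Omega(c/\sqrt n)}.
\]
\end{theorem}

We evaluate both formulas for the standard noise laws. Below, $B\subseteq[-1,1]^d$ is a convex body with $0$ in its interior. We call it \emph{round} if its boundary is $C^\infty$ with positive Gauss curvature, as for a ball.

\begin{theorem}\label{table}
For $0<\sigma\le1/8$ and large $n$, the order of $N^P(n)$ over $\M_b$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
Law of $U$ & $b>0$ & $b=0$\\\hline
Gaussian $\mathcal N(0,\sigma^2I_d)$ & $\sigma^{-d}\,n(\log n)^{d/2}$ & $n(\log n)^{d/2}$\\
Uniform on $[-\sigma,\sigma]$, $d=1$ & $\sigma^{-1}n^{3/2}$ & $n^2$\\
Uniform on $[-\sigma,\sigma]^d$, $d\ge2$ & $\sigma^{-d}\,n^{3/2}(\log n)^{2d-2}$ & $n^3\quad(\ast)$\\
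Uniform on $\sigma B$, $B$ a polytope, $d\ge2$ & $\sigma^{-d}\,n^{3/2}\quad(\ast)$ & $n^3\quad(\ast)$\\
Uniform on $\sigma B$, $B$ round, $d\ge2$ & $\sigma^{-d}\,n^{1+d/2}$ & $n^{d+1}$
\end{tabular}
\end{center}
Entries marked $(\ast)$ hold up to powers of $\log n$, and the others up to constants. The constants depend on $d,b,B$, and in the last column also on $\sigma$. Furthermore, the exponent $\gamma(K)=\limsup_{\eps\to0}\log D_K(\eps)/\log(1/\eps)$ satisfies
\[
\gamma(K_1\otimes K_2)=\max\{\gamma(K_1),\gamma(K_2)\}\qquad\text{for all }K_1,K_2.
\]
\end{theorem}

The next theorem says exactly when exponential savings survive.

\begin{theorem}\label{dichotomy}
Let $\M=\M_b$ with $b\ge0$. If $K$ has a density, then $N^{(1)}(n)=e^{o(n)}$. If $K$ has a singular part of mass $s>0$, then $e^{cs^2n}\le N^{(1)}(n)\le2^n$ for large $n$, where $c>0$ is absolute.
\end{theorem}

For the noise studied by \citet{RPSW14}, we can also measure the value of a limited number of rounds.

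\begin{theorem}\label{rounds}
Let $d=1$ and $\M=\M_b$ with $b>0$, and let $U$ be uniform on $[-\sigma,\sigma]$ for a fixed $\sigma\le1/8$. Uniformly over $1\le r\le n^{1/4}$, $N^{(r)}(n)$ equals $(n/r)^{3/2}$ up to powers of $\log n$.
\end{theorem}

\paragraph{Zero Noise.} When $U=0$, the law $K$ is singular, and Theorem \ref{dichotomy} gives the familiar exponential gap. Any noise with a density removes it, however narrow or irregular the density is.

\paragraph{Gaussian Noise.} On every problem, active and passive label complexities agree up to a logarithmic factor. Every passive lower bound is therefore also an active one, up to that factor. Since $D_{K\star K'}\le D_K$, for $b>0$ the same holds whenever the noise has an independent Gaussian summand.

\paragraph{Uniform Noise.} For $b>0$, each gain $N^P(n)/n$ in the table is $\sigma^{-d}$ times a function of $n$. The factor $\sigma^{-d}$ comes from concentrating the queries in a region as wide as the noise. It is the gain found by \citet{RPSW14}, and for Gaussian noise it is nearly all that is available. Uniform noise allows a further polynomial factor, because the learner can place the sharp edge of the noise window with great precision.

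The size of that factor depends on the shape of the window. A flat face has to be aligned in one direction, whereas a round boundary has to be aligned in all $d$. Gaussian, cube and ball noise are all symmetric and can have the same covariance, yet for $d\ge2$ they give three different exponents. By the product rule, noise with independent coordinates has the exponent of its worst coordinate, whatever the dimension.

\paragraph{Rounds.} The algorithm ACTPASS of \citet{RPSW14} runs a passive learner for logarithmically many epochs, and the authors suggest that this approach may extend to other problems. Theorem \ref{rounds} shows its limit. On some problems under the same noise, every such algorithm needs about $n^{3/2}$ labels where a fully sequential one needs $n$.

\subsection{Paper Roadmap}

Section 3 proves the lower bounds and Section 4 the upper bounds. The Appendix contains the calculations for Theorem \ref{table}.

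Several of our tools are classical. The link between linear estimators, two-point bounds and moduli of continuity is due to \citet{DL91}; see also \citet{PW19}. Estimation by tests between convex sets goes back to \citet{LC86} and \citet{B83}. Our hard problems adapt the addressing function and pointer chasing \citep{NW93}. Rejection with estimated weights is in the spirit of \citet{AR09}, drafting and then verifying is in the spirit of \citet{LKM23}, and the filters for cubes are those of \citet{Sm63}.

\section{Lower Bounds}

We use the following standard facts \citep[Section 2.4]{T09}. The affinity $a(P,Q)=\int\sqrt{dP\,dQ}$ multiplies over independent observations and satisfies $1-a\le\TV\le\sqrt{1-a^2}$. It also bounds the $P$-probability that $Q$ has likelihood at least that of $P$. Pinsker's inequality is $\TV\le\sqrt{\KL/2}$. Two Bernoulli laws with means $p,q$ have affinity $\cos\Delta$, where $\Delta=\Delta(p,q)$, and
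\begin{equation}\label{bern}
\KL(p,q)\le\frac{(p-q)^2}{q(1-q)},\qquad 1-\frac{\Delta^2}2\le\cos\Delta\le1-\frac{\Delta^2}3,\qquad \frac{\Delta^2}3\le|p-q|\le\Delta .
\end{equation}

A large effective dimension is equivalent to the existence of a perturbation that is visible at one query point and nearly invisible on average.

\begin{lemma}\label{dual}
Let $0<\eps\le1/2$, and write $g=h\star K$.
\begin{enumerate}
\item[(a)] If $|h|\le1$ and $|g(0)|\ge2\eps$, then $D(\eps)\ge g(0)^2/(4\|g\|_2^2)$.
\item[(b)] If $R>0$ and $R^2<D(\eps)$, there is a continuous $h$ with $|h|\le1$, $g(0)=\|g\|_\infty=\eps$ and $\|g\|_2\le\eps/R$.
\end{enumerate}
\end{lemma}

\paragraph{Proof.} If $\|K-K\star L\|_1\le\eps$, then $|g(0)|\le\eps+|(g\star L)(0)|\le\eps+\|g\|_2\|L\|_2$. This gives (a).

For (b), the set $\{K\star L+\nu:\|L\|_2\le R,\ \|\nu\|_1\le\eps\}$ is convex and weak-$*$ compact in the space of signed measures, and it does not contain $K$. By separation there is a continuous $h$ with
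\[
g(0)>R\|g\|_2+\eps\|h\|_\infty .
\]
Translating $h$ and changing its sign, we may assume $g(0)=\|g\|_\infty$, since this preserves the inequality. Now rescale so that $g(0)=\eps$. \done

\paragraph{Proof of Theorem \ref{modulus} (Lower Bound).} Take $m_0,m_1$ with $\Delta(F_0(0),F_1(0))\ge3/\sqrt n$, and put $I=\int\Delta(F_0,F_1)^2$. Let $S$ query $0$ exactly $n$ times and output the labels. Its two output laws have affinity at most $e^{-3}$, hence distance at least $0.8$. If $N$ passive labels imitate $S$, their two laws have distance at least $0.6$, hence affinity at most $0.8$. By (\ref{bern}) this affinity is at least $1-NI/2$. So $N\ge0.4/I$. \done

\paragraph{Proof of Theorem \ref{main}, Part 1 (Lower Bound).} Apply Lemma \ref{dual}(b) with $\eps=6/\sqrt n$, and take the pair $\frac12\pm\frac h4$. On $[\frac14,\frac34]$ we have $1\le\phi'\le2/\sqrt3$. So the pair has $\Delta\ge3/\sqrt n$ at $0$, and $I\le\eps^2/(3R^2)$. The preceding proof gives $N^P(n)\ge nR^2/30$. Let $R^2$ increase to $D(\eps)$. \done

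\paragraph{Proof of Theorem \ref{main}, Part 2.} The upper bound follows from $N^{(1)}\le N^P$. For the lower bound we hide the perturbation at one of polynomially many locations, and write its address in $m$.

Let $\eps=C/\sqrt n$ with $C$ large, $D=D(\eps)$ and $\rho^2=2\eps^2/D$. Lemma \ref{dual}(b) gives $h,g$ with $g(0)=\|g\|_\infty=\eps$ and $\|g\|_2\le\rho$. Note that $K$ has a density, since $\|K-K\star L\|_1$ is at least the mass of its singular part.

\emph{Step 1: Locations.} We claim that there are $J=n^{O(1)}$ points $t_j$ with
\begin{equation}\label{spread}
\frac1J\sum_{j=1}^Jg(w-t_j)^2\le12\rho^2\qquad\text{for every }w.
\end{equation}
Choose $L$ with $\|K-K\star L\|_1\le\rho$ and $\|L\|_2^2\le2D(\rho)$, and set $J=\lceil\|L\|_2^4\rceil$. The growth assumption gives $J=n^{O(1)}$. Also $\|g-g\star L\|_\infty\le\rho$, so $\|g\star L\|_2\le2\rho$.

Write $L_t=L(\cdot-t)$, so that $(g\star L)(w-t)=\langle g(w-\cdot),L_t\rangle$. For independent uniform $t_j$, the operator $\Sigma=J^{-1}\sum_jL_{t_j}\otimes L_{t_j}$ on $L^2$ satisfies $\E\|\Sigma-\E\Sigma\|_{\rm HS}^2\le\|L\|_2^4/J\le1$. Fix points for which this Hilbert--Schmidt norm is at most one. Evaluating the quadratic form at $g(w-\cdot)$ gives, for every $w$,
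\[
\frac1J\sum_j(g\star L)(w-t_j)^2\le\|g\star L\|_2^2+\|g\|_2^2\le5\rho^2 .
\]
Since $g^2\le2(g\star L)^2+2\rho^2$, (\ref{spread}) follows.

\emph{Step 2: Addresses.} Convolution with $K$ is injective on real trigonometric polynomials whose frequencies lie in the support of $\hat K$. A fixed $q$-dimensional space of these contains $\succeq n^{q/3}$ functions, bounded by one, whose images are $n^{-1/3}$-separated in $L^2$. If $\hat K$ has infinite support, $q$ can be any constant. If it has finite support, then $D(\cdot)$ and $J$ are bounded, and $q=1$ suffices. In either case, for large $n$ we obtain $J$ such functions $a_1,\dots,a_J$. For $\beta=\pm1$, put
\[
m_{j,\beta}=\tfrac12+\tfrac1{16}\big(a_j+\beta\,h(\cdot-t_j)\big),
\]
which takes values in $[\frac38,\frac58]$.

\emph{Step 3: The gap.} Responses $m_{j,\beta}\star K$ with different $j$ are at least $(n^{-1/3}-2\eps)/16$ apart in $L^2$. Maximum likelihood on $\lfloor n/2\rfloor$ uniform queries therefore finds $j$, except with probability $2Je^{-c'n^{1/3}}=o(1)$. The active learner spends the remaining queries at $t_j$, where the two possible means differ by $\eps/8$. For large $C$ and $n$, it identifies $(j,\beta)$ with probability at least $0.98$.

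Now fix a non-adaptive design $w_1,\dots,w_N$, draw $(j,\beta)$ uniformly, and reveal $j$. By (\ref{bern}) and (\ref{spread}), the divergence between the two values of $\beta$, averaged over $j$, is at most
\[
\frac1{12J}\sum_{i,j}g(w_i-t_j)^2\le N\rho^2=\frac{2C^2N}{nD}.
\]
If $N\le cnD$ with $c$ small, Pinsker's inequality shows that $\beta$ is guessed wrongly with probability at least $0.45$. Averaging extends this to random designs.

\emph{Step 4: Classifiers.} Let $p=2m_{j,\beta}-\frac12$, which takes values in $[\frac14,\frac34]$. Partition $\T^d$ into small equal cubes. On each cube let $f_{j,\beta}$ be an independent Bernoulli constant whose mean is the average of $p$ there.

As the mesh shrinks, $(f_{j,\beta}\star K)(w)$ has mean tending to $(p\star K)(w)$. Its variance is at most the largest $K$-mass of a cube of that size, which tends to zero. Convolutions of $[0,1]$-valued functions with a fixed density are equicontinuous, so $\|(f_{j,\beta}-p)\star K\|_\infty\to0$ in probability. Also, two of these independent classifiers disagree on a set whose measure has mean at least $3/8$ and vanishing variance.

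We can thus fix classifiers that pairwise disagree on more than $1/3$ of the domain, and such that $(\frac14+\frac12f_{j,\beta})\star K$ is uniformly within $0.01/(n+cnD)$ of $m_{j,\beta}\star K$. Each probability in Step 3 changes by at most $0.01$. A classifier within $1/6$ of the target identifies $(j,\beta)$, which proves both assertions. An imitator of the active learner would succeed with probability $0.87$, so $N^{(1)}(n)>cnD$. \done

\paragraph{Proof of Theorem \ref{dichotomy} (Singular Noise).} Let $E$ be a Borel set of Lebesgue measure zero with $\Pr(U\in E)=s$. By Fubini's theorem, $\Pr(w+U\in E)=0$ for almost every $w$. So for any $M$, almost every choice of $w_1,\dots,w_M$ has the following property. The sets
\[
E_i=(w_i+E)\setminus\textstyle\bigcup_{j\ne i}(w_j+E)
\]
are disjoint, and a query at $w_i$ lands in $E_i$ with probability $s$ and in the other sets with probability zero. For $x\in\{\pm1\}^M$ let $m=\frac12+\frac14\sum_ix_i1_{E_i}$, so that $F(w_i)=\frac12+\frac{sx_i}4$.

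Let $\ell=\lfloor n/2\rfloor$, $J=\lfloor e^{s^2\ell/200}\rfloor$ and $M=\ell+J$. For $\ell\ge8$ there are at least $2^{\ell/8}\ge J$ words in $\{\pm1\}^\ell$ at mutual Hamming distance at least $\ell/8$ \citep[Lemma 2.9]{T09}. Let $x$ consist of the $j$th word followed by signs $z_1,\dots,z_J$, with $j$ and $z$ uniform. The task is to find $z_j$.

One query at each of $w_1,\dots,w_\ell$ identifies $j$, except with probability $Je^{-s^2\ell/96}=o(1)$. The remaining queries, made at $w_{\ell+j}$, find $z_j$ with probability $1-o(1)$. In contrast, $N$ non-adaptive queries land in at most $N$ of the sets $E_i$, and these are independent of $(j,z)$. They succeed with probability at most $\frac12+\frac N{2J}$. Hence $N^{(1)}(n)\ge J/2$ for large $n$. \done

\paragraph{Proof of Theorem \ref{rounds} (Lower Bound).} Let $k=\lceil\log_2n\rceil$. Let $V$ be the largest power of two below $c\sqrt{n/r}\,k^{-4}$, with $c$ small. Since $r\le n^{1/4}$, we have $rk/V\to0$. Each \emph{node} $v\in\mathbb Z_V$ holds independent uniform elements $\pi_1(v),\dots,\pi_k(v)$ of $\mathbb Z_V$, coded as $q=k\log_2V\le k^2$ signs. Define a path by
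\[
v_0=0,\qquad v_i=\sum_{s=1}^{\min(k,i)}\pi_s(v_{i-s})\pmod V .
\]
The task is to output $v_1,\dots,v_{rk+1}$.

Split an interval of length $\sigma$ into $Vq$ equal cells, one for each sign. On the cell of a sign $\beta$, let $m$ be $\frac12+\frac\beta4$ on the left half and $\frac12-\frac\beta4$ on the right half. Elsewhere let $m=\frac12$. A cell affects $F(w)$ only if it contains $w-\sigma$ or $w+\sigma$, so each query involves at most one sign. The bias $|F(w)-\frac12|$ is at most $\eps=1/(16Vq)$, with equality when $w+\sigma$ is the centre of a cell. An active learner can therefore follow the path with probability $1-o(1)$, using $O(rk\cdot q\cdot k\eps^{-2})=O(rV^2k^8)$ labels. This is at most $n$ when $c$ is small.

Put $\theta=\eps^{-2}k^{-6}$. Consider an $r$-round strategy with at most $V\theta/2$ labels, and fix its random seed. Call a node \emph{heavy} once more than $\theta$ queries have involved its signs, and \emph{light} otherwise. At most $V/2$ nodes ever become heavy.

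The signs remain independent under the posterior. The log-odds of a sign has increments $O(\eps)$ with conditional means $O(\eps^2)$. By Azuma's maximal inequality and a union bound, with probability $1-o(1)$ every sign has log-odds $O(\eps\sqrt{\theta k}+\eps^2\theta)=o(1/q)$ throughout its first $\theta$ queries. Consequently, with probability $1-o(1)$, after every round the posterior of the contents of each light node is at most twice the uniform law. We may restrict attention to histories with this property.

Let $i_\ell$ be the first index whose path node is light after round $\ell$, so $i_0=0$. Suppose $i=i_{\ell-1}$ is finite. The history before round $\ell$ and the contents of the nodes then heavy determine $i$ and $v=v_i$. They also determine the set $H$ of nodes that are heavy after round $\ell$. Condition on these, and on the contents of all nodes other than $v$.

If the contents of $v$ were uniform, each of $v_{i+1},\dots,v_{i+k}$ would be uniform given its predecessors, until the path returned to $v$. This is because $v_{i+s}$ contains the new summand $\pi_s(v)$. Hence all $k$ of these nodes lie in $H$ with conditional probability at most $2(2^{-k}+k/V)$. Otherwise $i_\ell\le i_{\ell-1}+k$.

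Summing over rounds, $i_r\le rk$ with probability $1-o(1)$. By the same conditioning, $v_{i_r+1}$ is then guessed with probability at most $2/V$. So the strategy fails with probability $1-o(1)$, and $N^{(r)}(n)\ge V\theta/2\succeq(n/r)^{3/2}k^{-18}$. \done

\section{Upper Bounds}

Where ACTPASS builds an active learner from a passive one, our first algorithm goes the other way. It treats the active strategy $S$ as a black box.

\textbf{Algorithm REPLAY.}
\begin{enumerate}
\item From passive labels $(W_i,Y_i)_{i\le N}$, construct an estimate $\hat F:\T^d\to(0,1)$ of $F$.
\item Run $S$, answering each query $w$ with a fresh coin of mean $\hat F(w)$. Return its output.
\end{enumerate}

The strategy $S$ could seek out the points where $\hat F$ is worst. Nevertheless, pointwise accuracy in expectation is enough, and this is why no logarithm is lost.

\begin{lemma}\label{replay}
If $\E\,\KL(F(w),\hat F(w))\le\kappa$ for every $w$, then the output laws of REPLAY and $S$ are within $\sqrt{n\kappa/2}$ in total variation.
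\end{lemma}

\paragraph{Proof.} Let $P_G$ be the law of the run of $S$ when answers have mean $G$. For fixed $\hat F$, the chain rule gives
\[
\KL(P_F,P_{\hat F})=\sum_{t=1}^n\E_{P_F}\KL\big(F(w_t),\hat F(w_t)\big).
\]
The law of $w_t$ under $P_F$ does not involve $\hat F$. So the average of the right side over $\hat F$ is at most $n\kappa$. Now use Pinsker's and Jensen's inequalities. \done

\paragraph{Proof of Theorem \ref{main}, Part 1 (Upper Bound).} Let $\eps=\sqrt{b/(100n)}$, and choose $L$ with $\|K-K\star L\|_1\le\eps$ and $\|L\|_2^2\le2D(\eps)$. Let $\hat F(w)$ be the projection onto $[b,1-b]$ of
\[
\frac12+\frac1N\sum_{i=1}^NL(w-W_i)\Big(Y_i-\frac12\Big).
\]
Before projection, the bias is $(m-\frac12)\star(K\star L-K)$, which is at most $\eps/2$ in size. The variance is at most $\|L\|_2^2/(4N)$. By (\ref{bern}) we may take $\kappa=(\eps^2+\|L\|_2^2/N)/(2b)$. For $N\ge200\,nD(\eps)/b$, Lemma \ref{replay} gives distance below $1/10$. \done

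\paragraph{Proof of Theorem \ref{modulus} (Upper Bound).} We use the following result \citep[Section 16.4]{LC86}. Suppose two convex sets of probability laws have a common dominating measure, and every pair of laws, one from each set, has affinity at most $a$. Then some test on $N$ independent observations has error at most $a^N$ under every law in either set.

\emph{Step 1: Growth of $\Omega$.} Let $p_s=(1-s)p_0+sp_1$ with $p_0\ne p_1$, and let $v(s)=p_s(1-p_s)$ have maximum $v^*$ on $[0,1]$. By concavity, $\min(s,1-s)v^*\le v(s)\le v^*$. The speed of $\phi(p_s)$ is $|p_1-p_0|/(2\sqrt{v(s)})$. Integrating it gives, for $0\le\tau\le\frac14$,
\begin{equation}\label{speed}
\Delta(p_0,p_1)^2\asymp\frac{(p_1-p_0)^2}{v(1/2)},\qquad
\frac\tau3\,\Delta(p_0,p_1)\le\Delta(p_{1/2},p_{1/2+\tau})\le2\tau\,\Delta(p_0,p_1).
\end{equation}
For $\lambda\ge12$, apply this at every $w$, with $\tau=3/\lambda$, to a pair admissible for $\Omega(\lambda\eps)$. By convexity of $\M$, the new pair is admissible for $\Omega(\eps)$. Together with monotonicity for $\lambda\le12$, this yields
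\[
\Omega(\lambda\eps)\ge\lambda^2\,\Omega(\eps)/144\qquad(\lambda\ge1).
\]

\emph{Step 2: Estimating $F(0)$.} Let $\eps\le1/2$. Partition $\M$ into the convex cells
\[
\mathcal A_i=\{m\in\M:\ i\eps\le\phi(F(0))<(i+1)\eps\},
\]
and discard the empty ones. If $|i-j|\ge2$, members of $\mathcal A_i$ and $\mathcal A_j$ have $\Delta\ge|i-j|\eps/2$ at $0$. By Step 1 and (\ref{bern}), their laws for $(W,Y)$ have affinity at most $1-(i-j)^2\Omega(\eps)/1728$. With $N\ge1728/\Omega(\eps)$, the two cells can thus be tested with error at most $e^{-(i-j)^2}$.

Run one test for each such pair. Let $s(i)$ be the largest $|i-j|$ for which $j$ beats $i$, or zero if there is none, and let $\hat\imath$ minimize $s$. Let $i$ be the true cell. If $|\hat\imath-i|\ge2$, one of the two beats the other, and in either case $s(i)\ge|\hat\imath-i|$. Hence
\[
\Pr(|\hat\imath-i|\ge k)\le2\sum_{l\ge k}e^{-l^2}\qquad(k\ge2).
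\]
Let $\hat\alpha$ be the projection of $\hat\imath\eps$ onto $[\eps,\frac\pi2-\eps]$, and put $\hat F(0)=\sin^2\hat\alpha$. With $\alpha=\phi(F(0))$, the error $e=|\hat\alpha-\alpha|$ is at most $(|\hat\imath-i|+2)\eps$. We have $|\sin^2\alpha-\sin^2\hat\alpha|\le e(\sin2\hat\alpha+e)$ and $\sin2\hat\alpha\ge\eps$. So (\ref{bern}) gives
\[
\E\,\KL(F(0),\hat F(0))\le\E\big[4e^2(1+e/\eps)^2\big]\preceq\eps^2 .
\]

\emph{Step 3.} Define $\hat F(w)$ by applying this estimator to $(W_i-w,Y_i)$. By translation invariance, the same bound holds at every $w$. Take $\eps=c/\sqrt n$ and apply Lemma \ref{replay}. \done

\paragraph{Proof of Theorem \ref{dichotomy} (Upper Bounds).} Draw and fix the random seed of $S$. It then becomes a binary decision tree, and querying every node gives $N^{(1)}(n)\le2^n$.

Now let $K$ have a density, and fix $\eta\in(0,\frac14)$. The functions $m\star K$ are equicontinuous. So there are functions $G_1,\dots,G_J$ with values in $[\eta,1-\eta]$, with $J$ independent of $n$, such that every $F$ is uniformly within $2\eta$ of one of them. Let $P$ be the true law of the answers $y\in\{0,1\}^n$. Let $Q_j$ be their law under $G_j$, and let $Q=J^{-1}\sum_jQ_j$.

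A \emph{trial} draws $y\sim Q$ and requests $k=\lceil\eta^{-2}\rceil$ fresh labels for each of the $n$ queries that $S$ makes along $y$. Let $\hat p_t$ be the fraction of the $t$th group equal to $y_t$, and put $Z=\prod_t\hat p_t/Q(y)$. Then $\E[Z\mid y]=P(y)/Q(y)$.

To bound $\E Z^2$, use $Q\ge Q_j/J$ for a $G_j$ close to $F$, and sum over $y_n,y_{n-1},\dots,y_1$ in turn. With $p=F(w_t)$ and $q=G_j(w_t)$, each sum contributes the factor
\[
1+\frac{(p-q)^2+p(1-p)/k}{q(1-q)}\le1+10\eta .
\]
Thus $\E Z^2\le\Lambda/100$, where $\Lambda=100Je^{10\eta n}$.

Accept the trial with probability $\min(1,Z/\Lambda)$. The measure $Q(y)\,\E[\min(Z,\Lambda)\mid y]$ is bounded by $P(y)$ and has mass at least $1-\E Z^2/\Lambda\ge0.99$. So a trial is accepted with probability at least $0.99/\Lambda$, and an accepted $y$ has law within $0.01$ of $P$.

Run $\lceil5\Lambda\rceil$ independent trials in a single batch, and return the output of $S$ on the first accepted $y$. All are rejected with probability below $0.01$. This imitates $S$ with $\lceil5\Lambda\rceil nk$ labels. Hence $\limsup n^{-1}\log N^{(1)}(n)\le10\eta$, and $\eta$ was arbitrary. \done

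With several rounds, we can draft a stretch of the run from a crude estimate of $F$ and check it afterwards. In the setting of Theorem \ref{rounds}, $F$ is Lipschitz. By Lemma \ref{replay}, moving each query to the nearest of $M=O(\sqrt n)$ grid points changes the output law by at most $0.01$, so we assume that $S$ queries only the grid. Split its run into at most $R=\lfloor r/10\rfloor$ blocks of at most $T=\lceil n/R\rceil$ queries. Put
\[
\lambda=\log n,\qquad\eta=\frac1{\lambda\sqrt T},\qquad k=\big\lceil T\sqrt{R/M}\big\rceil,\qquad u=T+\lceil\lambda^2/\eta^2\rceil .
\]

\textbf{Algorithm DRAFT.}

In the first round, use local averages of $O(\lambda\eta^{-3})$ labels to obtain $\hat F$, with values in $[b,1-b]$, such that $\|\hat F-F\|_\infty\le\eta$ with probability $0.99$. Also request a separate \emph{store} of $k$ labels at every grid point. Each later round is one attempt at the next block:
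\begin{enumerate}
\item Run $S$ through the block. Answer the first $k$ visits to each point from its store, and any further visits with coins of mean $\hat F$.
\item In one batch, replace the stored labels that were used, and request an \emph{urn} of $u$ fresh labels at each point visited more than $k$ times.
\item Let $Z$ be the probability of the coin answers under drawing without replacement from these urns, divided by their probability under $\hat F$. Accept the block with probability $\min(1,Z/2)$. Otherwise, rewind $S$ to the start of the block.
\end{enumerate}

\paragraph{Proof of Theorem \ref{rounds} (Upper Bound).} For bounded $r$, the passive bound in Theorem \ref{table} suffices, so let $r$ be large. Condition on $\|\hat F-F\|_\infty\le\eta$. At the start of each attempt the stored labels have not been read, so they are independent true labels.

For the analysis, imagine an urn at every grid point. Let $\mathbb Q$ be the joint law of the urn counts and the drafted block. Let $\mathbb P$ be their law when the coins are replaced by draws without replacement from the urns. Then $Z=d\mathbb P/d\mathbb Q$. Drawing from an urn amounts to reading an independent sequence of labels in order, so under $\mathbb P$ the block has its true law.

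Under $\mathbb P$, at least $\lambda^2/\eta^2$ labels always remain in each urn. By Hoeffding's inequality and a union bound, the fraction of ones remaining stays within $\eta$ of $F$ in every urn, except with probability $2M(T+1)e^{-2\lambda^2}$. Until this fails, $\log Z$ is a sum of at most $T$ terms of size $O(\eta)$ with conditional means $O(\eta^2)$. Since $T\eta^2=\lambda^{-2}$, Azuma's inequality gives $\mathbb P(Z>2)\le n^{-2}$ for large $n$.

The measure $\min(Z,2)\,d\mathbb Q$ is therefore bounded by $\mathbb P$ and has mass at least $1-n^{-2}$. So each attempt is accepted with probability at least $0.49$, and an accepted block is within $n^{-2}$ of its true conditional law. The $r-1$ attempts complete all blocks with probability at least $0.99$. The total error is below $1/10$.

An attempt needs at most $T/k$ urns. The number of labels is thus at most
\[
O(\lambda\eta^{-3})+kM+r\Big(T+\frac{Tu}k\Big)\ \preceq\ \lambda^4\Big\{\Big(\frac nr\Big)^{3/2}+\frac{n^{5/4}}{\sqrt r}+n\Big\}.
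\]
For $r\le n^{1/4}$, the first term in braces is the largest. \done

\section{Conclusion}

The law of the feature noise sets a limit on the value of active learning that holds for all problems and is attained by some. Under Gaussian noise the gain is at most a volume factor times a power of a logarithm. Under uniform noise it can be polynomial, with an exponent decided by the shape of the noise window. An exponential gain over non-adaptive designs requires a singular noise law.

The problems attaining these limits were built for that purpose, and a particular class may gain much less. In particular, we have not computed the minimax rates for thresholds without antisymmetry, which \citet{RPSW14} asked about. Our results also leave open the trade-off between rounds and labels for $r>n^{1/4}$ and for other noise laws.

\begin{thebibliography}{99}
\small
\bibitem[Andrieu and Roberts(2009)]{AR09} C. Andrieu and G. Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. \emph{Ann. Statist.} 37, 2009.
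\bibitem[Birg\'e(1983)]{B83} L. Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65, 1983.
\bibitem[Boysen and Munk(2008)]{BM08} L. Boysen and A. Munk. Jump estimation in inverse regression. arXiv:0803.2119, 2008.
\bibitem[Carroll et~al.(2006)]{CRSC06} R. Carroll, D. Ruppert, L. Stefanski and C. Crainiceanu. \emph{Measurement Error in Nonlinear Models}. Chapman and Hall, 2006.
\bibitem[Castro and Nowak(2008)]{CN08} R. Castro and R. Nowak. Minimax bounds for active learning. \emph{IEEE Trans. Inform. Theory} 54, 2008.
\bibitem[Castro et~al.(2005)]{CWN05} R. Castro, R. Willett and R. Nowak. Faster rates in regression via active learning. \emph{NIPS}, 2005.
\bibitem[Delaigle et~al.(2006)]{DHQ06} A. Delaigle, P. Hall and P. Qiu. Nonparametric methods for solving the Berkson errors-in-variables problem. \emph{J. R. Stat. Soc. B} 68, 2006.
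\bibitem[Donoho and Liu(1991)]{DL91} D. Donoho and R. Liu. Geometrizing rates of convergence, II and III. \emph{Ann. Statist.} 19, 1991.
\bibitem[Goldenshluger et~al.(2006)]{GTZ06} A. Goldenshluger, A. Tsybakov and A. Zeevi. Optimal change-point estimation from indirect observations. \emph{Ann. Statist.} 34, 2006.
\bibitem[Goldreich and Trevisan(2003)]{GT03} O. Goldreich and L. Trevisan. Three theorems regarding testing graph properties. \emph{Random Structures Algorithms} 23, 2003.
\bibitem[Hanneke and Yang(2015)]{HY15} S. Hanneke and L. Yang. Minimax analysis of active learning. \emph{JMLR} 16, 2015.
\bibitem[Le~Cam(1986)]{LC86} L. Le Cam. \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.
\bibitem[Leviathan et~al.(2023)]{LKM23} Y. Leviathan, M. Kalman and Y. Matias. Fast inference from transformers via speculative decoding. \emph{ICML}, 2023.
\bibitem[Nisan and Wigderson(1993)]{NW93} N. Nisan and A. Wigderson. Rounds in communication complexity revisited. \emph{SIAM J. Comput.} 22, 1993.
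\bibitem[Novak(1996)]{N96} E. Novak. On the power of adaption. \emph{J. Complexity} 12, 1996.
\bibitem[Polyanskiy and Wu(2019)]{PW19} Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
\bibitem[Ramdas et~al.(2014)]{RPSW14} A. Ramdas, B. P\'oczos, A. Singh and L. Wasserman. An analysis of active learning with uniform feature noise. \emph{AISTATS}, 2014. arXiv:1505.04215.
\bibitem[Sabato and Hess(2016)]{SH16} S. Sabato and T. Hess. Interactive algorithms: from pool to stream. \emph{COLT}, 2016.
\bibitem[Sharma(2026)]{Sh26} D. Sharma. When can unlabeled data pools replace membership queries? arXiv:2610.41001, 2026.
\bibitem[Singh(2022)]{S22} S. Singh. Indirect active learning. arXiv:2206.01454, 2022.
\bibitem[Smolyak(1963)]{Sm63} S. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Dokl. Akad. Nauk SSSR} 148, 1963.
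\bibitem[Stein(1993)]{St93} E. Stein. \emph{Harmonic Analysis}. Princeton University Press, 1993.
\bibitem[Tsybakov(2009)]{T09} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\appendix

\section{Justifying Theorem \ref{table} for Noisy Labels}

By Theorem \ref{main}, it suffices to find the order of $D(\eps)$ for small $\eps$.

\paragraph{Gaussian Noise: $D(\eps)\asymp\sigma^{-d}\log^{d/2}(1/\eps)$.} Here $\hat K(\xi)=e^{-2\pi^2\sigma^2|\xi|^2}$ for $\xi\in\mathbb Z^d$. An admissible $L$ has $|\hat K||1-\hat L|\le\eps$, so $|\hat L|\ge\frac12$ wherever $\hat K\ge2\eps$. Parseval's identity gives the lower bound.

For the upper bound, let $\chi$ be a smooth even cutoff, equal to one on the unit ball and supported in the ball of radius two. Put $\hat L(\xi)=\chi(\sigma\xi/\Lambda)$ with $\Lambda\ge1$. Then $K-K\star L$ is the periodization of a mass-preserving dilate of the function $f$ on $\mathbb R^d$ with $\hat f(\xi)=(1-\chi(\xi/\Lambda))e^{-2\pi^2|\xi|^2}$. By Cauchy--Schwarz and Plancherel, $\|f\|_1\preceq\|\hat f\|_{H^d}\preceq e^{-\Lambda^2}$. Take $\Lambda\asymp\sqrt{\log(1/\eps)}$, and note that $\|L\|_2^2\preceq(\Lambda/\sigma)^d$.

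\paragraph{Scaling.} For the uniform laws we work on $\mathbb R^d$ with $\sigma=1$. Rescaling multiplies $\|L\|_2^2$ by $\sigma^{-d}$ and $\|g\|_2^2$ by $\sigma^d$. Periodization does not increase $L^1$ norms. Our filters have bounded support, so it increases their $L^2$ norms by at most a constant factor. Our test functions $h$ and $g(w)=\E h(w+U)$ are supported in $[-3,3]^d$, so they do not wrap around when $\sigma\le1/8$.

\paragraph{Intervals and Cubes: $D(\eps)\asymp\sigma^{-d}\eps^{-1}\log^{2d-2}(1/\eps)$.} Let $\kappa_l$ be the uniform density on $[-2^{-l},2^{-l}]$. Put $e_0=\kappa_0$ and $e_l=\kappa_l-\kappa_{l-1}$. Since $\langle\kappa_l,\kappa_{l'}\rangle=2^{\min(l,l')-1}$, the $e_l$ are orthogonal, with $\|e_l\|_2^2\le2^l$. For $l\ge1$, $e_l$ is the derivative of a function with $L^1$ norm $O(2^{-l})$. For a multi-index $j\ge0$, write $|j|=\sum_ij_i$ and $e_j=\bigotimes_ie_{j_i}$, and let
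\[
L_J=\sum_{|j|\le J}e_j,\qquad\|L_J\|_2^2\preceq2^JJ^{d-1},\qquad\|L_J\|_1\preceq J^d .
\]
Suppose that all derivatives of $f\in L^1$ of order at most one in each variable are finite measures. Moving derivatives onto $f$ gives $\|f\star e_j\|_1\preceq2^{-|j|}$. Since $\sum_jf\star e_j=f$,
\begin{equation}\label{cross}
\|f-f\star L_J\|_1\preceq2^{-J}J^{d-1}.
\end{equation}
This applies to the cube. Choosing $2^{-J}J^{d-1}\asymp\eps$ gives the upper bound.

For the lower bound, let $\psi$ be $1$ on $[-1,-\frac12)$, $-1$ on $(\frac12,1]$ and $0$ elsewhere. The functions $\psi_l(x)=\psi(2^l(x-1))$, $l\ge1$, have disjoint supports. Their responses $g_l(w)=\frac12\int_{w-1}^{w+1}\psi_l$ satisfy $g_l(0)=\|g_l\|_\infty=2^{-l-2}$, and vanish outside a set of measure $4\cdot2^{-l}$. Let $h=\sum_j\bigotimes_i\psi_{j_i}$, summed over $|j|=J$ with all $j_i\ge1$. Then $|h|\le1$ and $g(0)\asymp2^{-J}J^{d-1}$. Since $\sum_i\max(j_i,j_i')=J+\frac12\|j-j'\|_1$,
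\[
\|g\|_2^2\preceq\sum_{j,j'}2^{-3J-\|j-j'\|_1/2}\preceq2^{-3J}J^{d-1}.
\]
Take the largest $J$ with $g(0)\ge2\eps$. Lemma \ref{dual}(a) gives $D(\eps)\succeq2^JJ^{d-1}$, which matches the upper bound.

\paragraph{Polytopes: $D(\eps)$ is $\sigma^{-d}\eps^{-1}$ up to logarithms.} Triangulate $B$. On each simplex, take a smooth partition of unity subordinate to the open sets where one barycentric coordinate is positive. This writes $K$ as a finite sum $\sum_vf_v$. In suitable affine coordinates, each $f_v$ is a smooth compactly supported function times the indicator of an orthant. So (\ref{cross}) holds for $f_v$, with the filter $L_{J,v}$ built in those coordinates.

Let $\delta$ be the unit mass at $0$, and define $L$ so that $\delta-L$ is the convolution of all the $\delta-L_{J,v}$. Young's inequality gives $\|K-K\star L\|_1\le2^{-J}J^{O(1)}$ and $\|L\|_2^2\le2^JJ^{O(1)}$. This is the upper bound.

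For the lower bound, choose orthonormal coordinates in which $B\subseteq\{x_1\le a\}$ has a facet in $\{x_1=a\}$, and write $x=(x_1,x')$. Let $\chi(x')$ be the indicator of a small box in the relative interior of that facet. Let $\psi$ now be $1$ on $[-1,0]$, $-1$ on $(0,1]$ and $0$ elsewhere. For small $\eta$, put $h(x)=\psi((x_1-a)/\eta)\chi(x')$. Then $g(0)\asymp\eta$.

Each segment $[a-\eta,a+\eta]\times\{x'\}$ contributes $O(\eta)$ to $g(w)$, and contributes nothing unless it meets the boundary of $B+w$. It can meet a facet parallel to $\{x_1=0\}$ only if $w_1$ is within $\eta$ of $0$ or of the width $a'$ of $B$ in that direction. The set of $x'$ for which it meets another facet has measure $O(\eta)$. Hence
\begin{equation}\label{facet}
|g(w)|\preceq\eta\,1\{|w_1|\le\eta\text{ or }|w_1-a'|\le\eta\}+\eta^2 .
\end{equation}
So $\|g\|_2^2\preceq\eta^3$. Lemma \ref{dual}(a), with $\eta$ a large multiple of $\eps$, gives $D(\eps)\succeq1/\eps$.

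\paragraph{Round Bodies: $D(\eps)\asymp\sigma^{-d}\eps^{-d}$.} For any convex body, $\|K(\cdot-u)-K\|_1\preceq|u|$. So the uniform density on a centred cube of side $c\eps$ is admissible, which gives the upper bound.

For the lower bound, take $\psi$ supported in $[-1,1]$, with $|\psi|\le1$, equal to a positive constant on $[-1,0]$, and orthogonal to polynomials of degree below $d$. A suitable polynomial on $(0,1]$ achieves this. Let $h(x)=\psi((\|x\|_B-1)/\eta)$, where $\|\cdot\|_B$ is the gauge of $B$. Then $g(0)\asymp\eta$. In polar coordinates,
\[
\hat h(\xi)=\eta\int\psi(u)\,S_\xi(1+\eta u)\,du,\qquad S_\xi(t)=t^{d-1}\int_{\partial B}e^{-2\pi it\xi\cdot y}\,\nu(dy),
\]
where $\nu$ has a smooth density on $\partial B$.

Write $\langle\xi\rangle=1+|\xi|$. For round $B$, the Fourier transform of any smooth density on $\partial B$ is $O(\langle\xi\rangle^{-(d-1)/2})$, and that of $1_B$ is $O(\langle\xi\rangle^{-(d+1)/2})$ \citep[Chapter VIII]{St93}. The first bound gives $|S_\xi^{(l)}(t)|\preceq\langle\xi\rangle^{l-(d-1)/2}$ for $t\in[\frac12,2]$. Using $l=0$, and then Taylor's theorem with $l=d$, we obtain
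\[
|\hat g(\xi)|=|\hat h(\xi)\hat K(\xi)|\preceq\eta\min\{\langle\xi\rangle^{-d},\eta^d\},\qquad\text{so}\qquad\|g\|_2^2\preceq\eta^{d+2}.
\]
Lemma \ref{dual}(a), with $\eta$ a large multiple of $\eps$, gives $D(\eps)\succeq\eps^{-d}$.

\paragraph{Products.} Integrating an admissible filter for $K_1\otimes K_2$ over the second block of coordinates gives an admissible filter for $K_1$, with no larger $L^2$ norm. By symmetry, $\gamma(K_1\otimes K_2)\ge\max_i\gamma(K_i)$.

Conversely, let $\gamma'>\max_i\gamma(K_i)$. Choose $L_{i,l}$ with $\|K_i-K_i\star L_{i,l}\|_1\le2^{-l}$ and $\|L_{i,l}\|_2^2\preceq2^{l\gamma'}$. Put $e_{i,l}=L_{i,l}-L_{i,l-1}$, with $L_{i,-1}=0$, so that $\|K_i\star e_{i,l}\|_1\preceq2^{-l}$. The filter $\sum_{l+l'\le J}e_{1,l}\otimes e_{2,l'}$ has error $O(J2^{-J})$ and squared norm $O(J^42^{J\gamma'})$. Hence $\gamma(K_1\otimes K_2)\le\gamma'$.

\section{Justifying Theorem \ref{table} for $b=0$}

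Here $\sigma$ is fixed, and we apply Theorem \ref{modulus} with $\eps\asymp n^{-1/2}$.

\paragraph{Upper Bounds.} Take a pair admissible for $\Omega(\eps)$. Write $g=F_1-F_0$ and $\Delta(w)=\Delta(F_0(w),F_1(w))$. By (\ref{bern}), $|g(0)|\ge\eps^2/3$, so Lemma \ref{dual}(a) gives
\begin{equation}\label{l2}
\|g\|_2^2\ge\frac{g(0)^2}{4D(\eps^2/6)}.
\end{equation}
Since $\Delta\ge|g|$, this yields $\Omega(\eps)\succeq\eps^4/D(\eps^2/6)$. For polytopes, the resulting bound is $n^3$ up to logarithms.

For any convex body, including an interval, $F_0$ and $F_1$ are Lipschitz, and $\phi$ is H\"older of order $\frac12$. So $\Delta(w)\ge\eps/2$ for $|w|\le c\eps^2$. Thus $\Omega(\eps)\succeq\eps^{2d+2}$ and $N^P(n)\preceq n^{d+1}$.

The Gaussian density on the torus lies between two positive constants. So with $\bar F=(F_0+F_1)/2$, the function $v=\bar F(1-\bar F)$ varies by a bounded factor over $\T^d$. By (\ref{speed}) and (\ref{l2}),
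\[
\int\Delta^2\ \succeq\ \frac{\|g\|_2^2}{v(0)}\ \succeq\ \frac{\Delta(0)^2}{D(\eps^2/6)}\ \succeq\ \frac{\eps^2}{\log^{d/2}(1/\eps)} .
\]

\paragraph{Lower Bounds.} The Gaussian bound follows from $\M_{1/4}\subset\M_0$. For uniform noise, we again rescale to $\sigma=1$. Take the function $h$ built above for a round body or for a polytope, treating an interval as a polytope. It is nonnegative on $B$, so both
\[
m_0=\tfrac12\,1_{B^c}\qquad\text{and}\qquad m_1=m_0+h/2
\]
lie in $\M_0$. We have $F_0(0)=0$ and $F_1(0)\asymp\eta$, so $\Delta(0)\asymp\sqrt\eta$. Choose $\eta\asymp1/n$ with $\Delta(0)\ge3/\sqrt n$.

On the support of $g=h\star K$, we have $|g|\preceq\eta$ and $|w|\preceq F_0(w)\le\frac12$. By (\ref{speed}), $\Delta^2\preceq g^2/(F_0+F_1)\preceq\min\{|g|,\,g^2/|w|\}$. Therefore
\[
\int\Delta^2\preceq\eta^{d+1}+\int_{|w|>\eta}\frac{g(w)^2}{|w|}\,dw .
\]
For an interval or a round body, $\|g\|_2^2\preceq\eta^{d+2}$, so the right side is $O(\eta^{d+1})$. For a polytope with $d\ge2$, (\ref{facet}) shows that it is $O(\eta^3\log(1/\eta))$. Theorem \ref{modulus} now gives $N^P(n)\succeq n^{d+1}$ and $N^P(n)\succeq n^3/\log n$ respectively. \done

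\end{document}
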